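# The Price of Averaging Under Model Mismatch: Sharp Limits for Federated Value Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated policy evaluation under model mismatch seeks the value function of a true model from $N$ agents whose environments are random perturbations of it. Beikmohammadi, Khirirat, Richtárik and Magnússon bound the leading mismatch error of federated TD(0) by a multiple of $1/\sqrt N$. We determine how far this bound can be improved. Let $H$ be the effective horizon, $S$ the number of states and $\kappa$ the mismatch in total variation, and suppose $h=\kappa H\ge1$. The worst-case relative error of the averaged environment has order
$$\min\Big\{1,\ \sqrt{\frac hN}+\frac hN\min\Big\{h,\frac{\ln S}{\ln\ln S}\Big\}\Big\}.$$
The last term is a bias that arises when a trajectory meets the same agent twice. It limits every algorithm that sees only averages. It also limits federated TD(0), for all step sizes and any number of local steps. It is not a statistical limit, however. We give a protocol with which $N$ mismatched agents simulate order $N/\kappa$ steps of the true model, and we deduce that the minimax error has order $\min\{1,\sqrt{h/N}\}$. On large state spaces, averaging therefore extends the usable horizon by a factor $\sqrt N$, while the best possible factor is $N$.

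## 1 Introduction

In federated reinforcement learning (FedRL), several agents learn together by exchanging estimates with a server. Their environments are rarely identical. A natural model treats each environment as a random perturbation of one true model and asks for the value function of that model.

Beikmohammadi et al. [1] study this model for federated TD(0), written FedTD(0). A single agent has a bias that no amount of data removes, and their bounds express the idea that averaging cancels it. Relative to the scale of the value function, their leading mismatch term is at best of order $\Lambda H/\sqrt N$, where $H=1/(1-\gamma)$ and $\Lambda$ measures the mismatch. The guarantee is informative only when the number of agents grows quadratically with the horizon.

We ask: *how many agents are needed to learn the true value function, and is averaging the best way to use them?*

The difficulty is that an agent supplies a whole transition matrix, whose rows can be dependent. A step of the true model uses a fresh agent from the population. A step of the averaged model uses one of the same $N$ agents, drawn with replacement. If the state records something about the agents used so far, the reward can depend on whether one of them returns.

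**Contributions.** All rates below hold up to absolute constants, with no hidden logarithms.

- We find the **worst-case error of the averaged environment**, jointly in the number of agents, the horizon, the mismatch and the number of states. No algorithm that sees only averages does better (Theorems 1 and 2).
- We show that **FedTD(0) incurs the same bias**, even when all agents share a stationary distribution (Theorem 3). On large state spaces, a quadratic number of agents is thus necessary for this algorithm.
- We give a **protocol that simulates the true model** by reordering the agents after each step (Theorem 4). It needs only a linear number of agents, which is optimal (Theorem 5).

## 2 Related Work

### 2.1 Single-agent Policy Evaluation

When the rows of a transition matrix are sampled independently, evaluating the empirical model is minimax optimal up to logarithms [2, 3]. Mannor et al. [4] approximate its bias and variance. Our rows may be dependent, and the logarithms matter, because $\ln S$ can be as large as the horizon. We borrow the total variance argument of [2].

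### 2.2 FedRL under Heterogeneous Environments

The averaged environment serves as a target or reference point in [5, 6, 7]. The lower bounds in [6, 7] concern how particular algorithms approach it. Other work removes the drift caused by local steps [8], or learns each agent's own solution [9]. We study the remaining distance from the averaged environment to the true one.

Leskelä and Dreveton [10] estimate a common matrix from mismatched chains. Their perturbations are not centered, and their mismatch term does not decay with $N$. The closest work is [1], from which we take the problem and the algorithm. We do not use its theorems.

### 2.3 Reuse of Samples

Our hard instance is a birthday test with limited memory. Such tests are studied in cryptography [11, 12]. Dinur [12] proved that $m\ge\log_2N$ bits of memory distinguish $T$ draws with and without replacement from $N$ items with advantage $O(mT\log T/N)$. Our bias has the same origin, although that problem has no mismatch parameter and we do not use its bounds.

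Controlling selection bias through exponential moments is standard in adaptive data analysis [13]; see [14] for queries on subsamples. Separations between empirical optimization and one-pass methods are known in convex learning [15].

Our protocol uses the simultaneous coupling of [16, 17]. Restoring the law of used randomness is in the spirit of Fill and Huber [18]. We have not seen our reordering rule elsewhere.

## 3 Model and Background

**Value functions.** Fix a policy, a state space $\mathcal S$ of size $S\ge16$, a known reward $r\in[0,1]^{\mathcal S}$ and a discount factor $\gamma\in[1/2,1)$. A *kernel* is a row-stochastic matrix $Q$. Its value function is $V_Q=(I-\gamma Q)^{-1}r$, with entries in $[0,H]$.

**Assumption 1.** The agents' kernels $\hat P_1,\dots,\hat P_N$ are i.i.d. from a law $\nu$ whose mean is the true kernel $P$. For given $\Delta>0$ and $\kappa\in(0,1]$, all $Q,Q'$ in the support of $\nu$ satisfy
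$$\|Q-Q'\|_2\le\Delta,\qquad \max_s\mathrm{TV}\big(Q(s,\cdot),Q'(s,\cdot)\big)\le\kappa .$$

The first condition is the spectral mismatch bound of [1], up to a factor two. The second is void when $\kappa=1$. An *instance* is a pair $(\nu,r)$ satisfying Assumption 1.

**Error.** Write $V=V_P$, $\bar P=\frac1N\sum_i\hat P_i$ and $\bar V=V_{\bar P}$. We use the relative root mean square error
$$\mathrm{err}(\hat V)=\frac1H\Big(\frac1S\,\mathbb E\|\hat V-V\|_2^2\Big)^{1/2},$$
where the expectation includes the draw of the agents. To isolate the effect of mismatch, we let each agent know its own kernel. An *estimator* is any randomized function of $\hat P_1,\dots,\hat P_N$, the reward and the parameters. This only strengthens the lower bounds.

**Rates.** Define
$$h=\kappa H,\qquad L=\frac{\ln S}{\ln\ln S},\qquad \varepsilon_{\rm var}=\sqrt{\frac{\min\{h,h^2\}}N},\qquad \varepsilon_{\rm bias}=\frac{h\min\{h,L\}}N .$$
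The letters $c,C$ denote positive absolute constants. Our upper bounds hold for every $\Delta$. Our lower bounds assume
$$\Delta\ge\kappa S^{-1/4}.\tag{1}$$
This covers $\Delta=\kappa$. It also covers the purely spectral model $\kappa=1$ whenever $\Delta\ge S^{-1/4}$.

## 4 Averaging under Model Mismatch

### 4.1 Analysis for the Averaged Environment

We begin with $\bar V$, the outcome of averaging in the absence of sampling noise and local drift.

**Theorem 1 (Averaged environment).** *For every instance and every state $s$,*
$$\mathrm{Var}\,\bar V(s)\le24H^2\varepsilon_{\rm var}^2,\qquad |\mathbb E\bar V(s)-V(s)|\le92H\varepsilon_{\rm bias}.$$
*Consequently, $\mathrm{err}(\bar V)\le C\min\{1,\varepsilon_{\rm var}+\varepsilon_{\rm bias}\}$.*

*Remark 1.* The variance bound does not depend on $S$, although the rows may be arbitrarily dependent. The theorem also implies $\mathrm{err}(\bar V)\le C\kappa H/\sqrt N$, which has the form of the mismatch term in [1]. For $h\ge1$ and $N\ge h^3$, it is smaller than this by a factor $\sqrt h$.

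### 4.2 Analysis for Average-only Algorithms

Call an estimator *average-only* if it depends on the agents only through $\bar P$. An example is a server that repeatedly broadcasts a vector $v$ and receives the mean of the Bellman updates $r+\gamma\hat P_iv$. It may use any step sizes, momentum, stopping rule or post-processing.

**Theorem 2 (Average-only lower bound).** *Assume (1). For every average-only estimator $\hat V$, there is an instance on which*
$$\mathrm{err}(\hat V)\ge c\min\{1,\varepsilon_{\rm var}+\varepsilon_{\rm bias}\}.$$

*Remark 2.* Theorem 1 is therefore sharp, including the factor $\ln\ln S$. Its bias term cannot be removed by any correction computed from $\bar P$.

### 4.3 Analysis for FedTD(0)

FedTD(0) is not average-only, because it takes local steps. Under i.i.d. sampling it runs as follows [1, Algorithm 2]. In round $t$, agent $i$ sets $v_i=V^{(t)}$. It then repeats $K$ times: draw a fresh state $s$ from its stationary distribution, draw $s'\sim\hat P_i(s,\cdot)$, and update
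$$v_i(s)\leftarrow v_i(s)+\alpha\big(r(s)+\gamma v_i(s')-v_i(s)\big).$$
The server sets $V^{(t+1)}=(1-\beta)V^{(t)}+\frac\beta N\sum_iv_i$.

**Theorem 3 (FedTD(0), i.i.d. sampling).** *Assume (1), $h\ge96$ and $S\ge2^{12}$. For all $N,K\ge1$, there is an instance with the following properties.*

1. *All kernels in the support are irreducible and aperiodic, and they share one stationary distribution.*
2. *$\mathbb E\|\bar P-P\|_2^2\le\Delta^2/N$.*
3. *For all $\alpha,\beta\in(0,1]$ and all $t\ge0$, FedTD(0) started at $V^{(0)}=0$ satisfies*
$$\mathrm{err}(V^{(t)})\ge c\min\{1,\varepsilon_{\rm bias}\}.$$

*From any other fixed initial vector, the same bound holds for $\liminf_t\mathrm{err}(V^{(t)})$.*

*Remark 3.* Property 2 is Assumption 3 of [1] in mean square, with $\Lambda=\Delta$. Take $\kappa=\Delta$ and $L\ge h$. Then FedTD(0) needs order $\Lambda^2H^2$ agents to reach a small constant error. This is the number at which the mismatch term of [1] first becomes informative.

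*Remark 4.* The proofs in [1] use $\|\hat P_i\|_2\le1$, which for a kernel means that it is doubly stochastic. In that case $\mathrm{err}(\bar V)\le\sqrt2\,\varepsilon_{\rm var}$ (Appendix C.1, Step 6). For general kernels, no bound of order $\Delta H/\sqrt N$ is possible. To see this, take $\kappa=1$ and $\Delta=S^{-1/4}$ in Theorem 3 and let $S$ grow.

## 5 Extension to General Protocols

One can avoid the bias by discarding each agent after one transition. This yields only $N$ transitions, however small the mismatch, and for $N\ll H$ it does not complete even one typical rollout. We show that order $N/\kappa$ transitions are available.

### 5.1 Simulating the True Model

A *seed* is a vector $\omega=(\omega_y)_{y\in\mathcal S}$ of independent standard exponential variables. For a distribution $p$ on $\mathcal S$, let $f(p,\omega)=\arg\min_y\omega_y/p(y)$. This is a sample from $p$, and close distributions usually give the same sample (Lemma 4).

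> **Algorithm 1 (Queue simulator)**
>
> **Initialize:** Place the agents in a queue with positions $1,\dots,N$.
>
> **For** each queried state $s$:
> 1. The server broadcasts $s$ and a fresh seed $\omega$.
> 2. Each agent $i$ proposes the next state $f(\hat P_i(s,\cdot),\omega)$.
> 3. The server answers with the proposal of the agent in position 1.
> 4. Each agent whose proposal differs from the answer moves one position forward. The other agents fill the remaining positions in their previous order.

**Theorem 4 (Simulation).** *Consider any randomized procedure that makes at most $T$ adaptive queries. Compare its transcript under Algorithm 1 with its transcript when each query $s$ is answered by a fresh draw from $P(s,\cdot)$. Under Assumption 1, the total variation distance between their laws is at most*
$$\Big(\frac{4e\kappa T}{N}\Big)^N .$$
*In particular, it is at most $2^{-N}$ when $T\le N/(24\kappa)$.*

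*Remark 5.* In an infinite queue, step 4 deletes the first entry of the sequence of proposals and leaves an i.i.d. queue that is independent of the answer. In a finite queue, an error enters at the back. It advances by one position with probability at most $4\kappa$ per query.

*Remark 6.* The proof is unchanged if the rows are indexed by state–action pairs. Any control algorithm that makes $T$ calls to a generative model can thus be run on the true MDP with $O(\kappa T+\log(1/\delta))$ agents, up to total variation error $\delta$.

### 5.2 Analysis for the Minimax Error

**Theorem 5 (Minimax error).** *Assume (1). Then*
$$c\min\{1,\varepsilon_{\rm var}\}\ \le\ \inf_{\hat V}\ \sup_{(\nu,r)}\mathrm{err}(\hat V)\ \le\ C\min\{1,\varepsilon_{\rm var}\}.$$

*Remark 7.* Let $h\ge1$, and let the target error $\epsilon$ be below a suitable absolute constant. The orders of magnitude compare as follows. A single agent can handle horizons of order $1/\kappa$.

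| | Agents for error $\epsilon$ | Largest $H$ at fixed $\epsilon$ |
|---|---|---|
| Mismatch term of [1], with $\Lambda=\kappa$ | $h^2/\epsilon^2$ | $\sqrt N/\kappa$ |
| Best average-only estimator | $h/\epsilon^2+h\min\{h,L\}/\epsilon$ | $\max\{\sqrt N,N/L\}/\kappa$ |
| Best estimator | $h/\epsilon^2$ | $N/\kappa$ |

The full gap requires $L\gtrsim h$, that is, states described by order $h\log h$ bits. If $S$ is polynomial in $h$, the gap is only logarithmic.

## 6 Conclusion

We determined the mismatch error of federated policy evaluation, both for averaging and for arbitrary protocols. On large state spaces, FedTD(0) needs the quadratic number of agents suggested by [1], while a protocol that reorders the agents needs only a linear number.

Several questions remain open. Algorithm 1 requires agents to sample with a shared seed, and we have not optimized its communication or its use of local data. Theorem 3 is proved only for i.i.d. sampling. Our lower bounds do not cover $\Delta<\kappa S^{-1/4}$.

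## A Notation

Let $U_Q=V_Q/H\in[0,1]^{\mathcal S}$, $U=U_P$ and $\bar U=U_{\bar P}$. Squares of vectors and inequalities between vectors are entrywise. We write
$$\sigma_Q^2=Q(U_Q^2)-(QU_Q)^2,\qquad \sigma^2=\sigma_P^2 .$$
The *oscillation* of a function is its supremum minus its infimum.

## B Basic Inequalities

The following four facts are standard, and we include short proofs. Lemma 1 is a form of the contraction bound in [19]. Lemma 3(b) follows [2], and Lemma 4 is from [16, 17].

**Lemma 1.** *Let $X$ be a random kernel whose possible rows at $s$ are pairwise within total variation $\kappa$. Given $X$, let $Y\sim X(s,\cdot)$. For all bounded functions $\varphi,\psi$:*

*(a) $\mathrm{Var}\,\mathbb E[\varphi(Y)\mid X]\le\kappa\,\mathrm{Var}\,\varphi(Y)$.*

*(b) $\mathrm{Var}\,\mathbb E[\psi(X)\mid Y]\le\kappa\,\mathrm{Var}\,\psi(X)$.*

*(c) $\mathbb E\,\mathrm{TV}(\mathrm{Law}(X\mid Y),\mathrm{Law}(X))\le\kappa$.*

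*Proof.* The operator $A\varphi=\mathbb E[\varphi(Y)\mid X]$ multiplies oscillation by at most $\kappa$. Its adjoint $A^*\psi=\mathbb E[\psi(X)\mid Y]$ does not increase oscillation. So every eigenvalue of the self-adjoint operator $A^*A$ on centered functions of $Y$ is at most $\kappa$. Hence $A$ and $A^*$ have norm at most $\sqrt\kappa$ on centered functions, which gives (a) and (b).

The left side of (c) is the distance between the joint law and the product of the marginals. That distance also equals $\mathbb E\,\mathrm{TV}(X(s,\cdot),\mathrm{Law}(Y))\le\kappa$. ∎

**Lemma 2.** *(a) If $\mathbb E\xi=0$, $|\xi|\le1$ and $\theta\ge0$, then $\mathbb Ee^{\theta\xi}\le\exp(e^\theta\,\mathbb E\xi^2)$. For $\theta\le1$, also $\mathbb Ee^{\theta\xi}\le\exp(\theta^2\,\mathbb E\xi^2)$.*

*(b) If $\mathbb Ee^{Y_z}\le1$ for each $z\in\mathcal S$, then $\mathbb E\max_zY_z\le\ln S$.*

*Proof.* For (a), use $e^{\theta\xi}\le1+\theta\xi+(e^\theta-1-\theta)\xi^2$. For (b), use $\max_zY_z\le\ln\sum_ze^{Y_z}$ and Jensen's inequality. ∎

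**Lemma 3.** *For kernels $Q,Q'$:*

*(a) $U_Q-U_{Q'}=\gamma\sum_{t\ge0}\gamma^tQ^t(Q-Q')U_{Q'}$. Hence $\|U_Q-U_{Q'}\|_\infty\le H\max_s\mathrm{TV}(Q(s,\cdot),Q'(s,\cdot))$.*

*(b) $\sigma_Q^2\le Q(U_Q^2)-U_Q^2+2/H$, and $\sum_{t\ge0}\gamma^tQ^t\sigma_Q^2\le3$.*

*Proof.* Subtracting the two Bellman equations gives (a). For (b), the vector $U_Q-QU_Q=(r-QU_Q)/H$ has entries in $[-1/H,1/H]$, so $U_Q^2-(QU_Q)^2\le2/H$. The second claim follows because $\sum_t\gamma^t(a_{t+1}-a_t)\le1$ for any $a_t\in[0,1]$. ∎

**Lemma 4.** *We have $f(p,\omega)\sim p$ and $\Pr(f(p,\omega)\ne f(p',\omega))\le2\,\mathrm{TV}(p,p')$.*

*Proof.* Let $d=\mathrm{TV}(p,p')$. If $p(y)p'(y)>0$, integrating over $\omega_y$ shows that both samples equal $y$ with probability
$$\Big(\sum_z\max\Big\{\frac{p(z)}{p(y)},\frac{p'(z)}{p'(y)}\Big\}\Big)^{-1}\ge\frac{\min\{p(y),p'(y)\}}{1+d}.$$
The case $p=p'$ gives the first claim. Summing over $y$ shows that the samples agree with probability at least $(1-d)/(1+d)\ge1-2d$. ∎

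## C Proof of Main Results

### C.1 Proof of Theorem 1

**Step 1) Bound the variance.** If $N<4h+1$, Lemma 3(a) gives $(\bar U(s)-U(s))^2\le\min\{1,h^2\}\le5\varepsilon_{\rm var}^2$. So assume $N\ge4h+1$, which forces $N\ge2$.

Let $\bar P_{-i}$ be the average without agent $i$, and let $\bar U_{-i}$ be its normalized value. Put $E_i=\hat P_i-\bar P$ and $f_i=E_i\bar U$. Since $\bar P_{-i}=\bar P-E_i/(N-1)$, Lemma 3(a) gives
$$\bar U-\bar U_{-i}=\frac{\gamma}{N-1}\sum_t\gamma^t\bar P_{-i}^tf_i .$$

We have $|E_i|\le(N-1)\bar P$ entrywise, and each row of $|E_i|$ sums to at most $2\kappa$. So the $\chi^2$-divergence of a row of $\bar P_{-i}$ from the same row of $\bar P$ is at most $2\kappa/(N-1)\le1/(2H)$. The likelihood ratio of a $t$-step path therefore has second moment at most $(1+\frac1{2H})^t$ under $\bar P$. By Cauchy–Schwarz,
$$(\bar P_{-i}^tf_i)^2\le\Big(1+\frac1{2H}\Big)^t\bar P^t(f_i^2).$$
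Since $\gamma(1+\frac1{2H})\le1-\frac1{2H}$, Cauchy–Schwarz over $t$ gives
$$(\bar U-\bar U_{-i})^2\le\frac{2H}{(N-1)^2}\sum_t\gamma^t\bar P^t(f_i^2).$$

We have $|f_i|\le\kappa$. Lemma 1(a), applied to a uniformly chosen agent, also gives $\frac1N\sum_if_i^2\le\kappa\sigma_{\bar P}^2$.

The Efron–Stein inequality [20, Theorem 3.1] states that $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z$ is a function of independent inputs and $Z_i$ does not depend on input $i$. With Lemma 3(b), it yields
$$\mathrm{Var}\,\bar U(s)\le\frac{2HN}{(N-1)^2}\min\{\kappa^2H,3\kappa\}\le24\varepsilon_{\rm var}^2 .$$

**Step 2) Express the bias through a martingale.** Define $g_z(Q)=((Q-P)U)(z)/\kappa$. Under $\nu$, this function is centered and has oscillation at most 1. By Lemma 1(a), its variance $v(z)$ satisfies $\kappa v(z)\le\sigma^2(z)$.

Generate a trajectory of $\bar P$ from $Z_0=s$ by drawing a uniform agent $I_t$ and then $Z_t\sim\hat P_{I_t}(Z_{t-1},\cdot)$. Let $\mathcal F_t$ be generated by $I_1,Z_1,\dots,I_t,Z_t$, so that it does not include the kernels. Put
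$$M_t(z)=\sum_{i=1}^N\mathbb E[g_z(\hat P_i)\mid\mathcal F_t].$$
For each fixed $z$, this is a martingale started at 0. Since $Z_t$ is $\mathcal F_t$-measurable, Lemma 3(a) gives
$$\mathbb E\bar U(s)-U(s)=\frac{\gamma h}N\sum_{t\ge0}\frac{\gamma^t}H\,\mathbb EM_t(Z_t).\tag{2}$$

The likelihood of the observations factors over the agents. Given $\mathcal F_t$, the kernels are thus independent, with posterior laws $\nu_{i,t}$ supported within the support of $\nu$. Step $t$ changes only the posterior of agent $I_t$, by conditioning on one draw from one of its rows. Lemma 1 applies to this update.

**Step 3) Bound the bias by $h^2/N$.** For every $z$, we have $|M_t(z)|\le\sum_i\mathrm{TV}(\nu_{i,t},\nu)$. By Lemma 1(c) and the triangle inequality, the right side has mean at most $\kappa t$. Since $\sum_tt\gamma^t/H\le H$, equation (2) gives $|\mathbb E\bar U(s)-U(s)|\le h^2/N$.

It remains to prove the bound $92hL/N$. This is trivial if $N<hL$. So put $m=\ln S$ and assume $hm/N\le\ln m$.

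**Step 4) Bound the variance along the trajectory.** Let $\bar v(z)=\frac1N\sum_ig_z(\hat P_i)^2$, and define
$$\zeta_1=\max_z\{\bar v(z)-2v(z)\},\qquad \zeta_2=\max_z\big\{((P-\bar P)U^2)(z)-\tfrac12\sigma^2(z)\big\}.$$

The centered variable $g_z(\hat P_i)^2-v(z)$ is bounded by 1 and has variance at most $v(z)$. Lemma 2 with $\theta=1$ gives $\mathbb E\zeta_1\le m/N$.

The centered variable $((P-\hat P_i)U^2)(z)/\kappa$ is also bounded by 1. Its variance is at most $4\sigma^2(z)/\kappa$, by Lemma 1(a) and because squaring is 2-Lipschitz on $[0,1]$. Lemma 2 with $\theta=1/8$ gives $\mathbb E\zeta_2\le8\kappa m/N$.

By Lemma 3(b) and the definition of $\zeta_2$,
$$\sigma^2\le2(\bar PU^2-U^2)+2\zeta_2+4/H .$$
With $a_t=\mathbb EU(Z_t)^2\in[0,1]$, this implies
$$\mathbb E\sigma^2(Z_t)\le2(a_{t+1}-a_t)+16\kappa m/N+4/H .$$

The weights $w_t=t\gamma^t/H$ are unimodal, start at 0, are at most 1, and sum to at most $H$. Summation by parts gives $\sum_tw_t(a_{t+1}-a_t)\le1$. Hence
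$$\sum_tw_t\,\mathbb E\sigma^2(Z_t)\le6+16hm/N.\tag{3}$$

**Step 5) Bound the bias by $92hL/N$.** The increments of $M_t(z)$ are bounded by 1. By Lemma 1(b), averaged over $I_j$, the variance of increment $j$ given $\mathcal F_{j-1}$ is at most $\kappa\,\mathbb E[\bar v(z)\mid\mathcal F_{j-1}]$. The sum $W_t(z)$ of these conditional variances therefore satisfies
$$W_t(z)\le2t\sigma^2(z)+\kappa\sum_{j=1}^t\mathbb E[\zeta_1\mid\mathcal F_{j-1}].$$

By Lemma 2(a), $\exp(\pm\theta M_t(z)-e^\theta W_t(z))$ is a supermartingale for each sign and each $z$. Apply Lemma 2(b), and bound the maximum from below by its term $z=Z_t$. This gives
$$\theta\,|\mathbb EM_t(Z_t)|\le m+e^\theta t\big(2\,\mathbb E\sigma^2(Z_t)+\kappa m/N\big).$$
Insert this into (2) and use (3):
$$|\mathbb E\bar U(s)-U(s)|\le\frac h{N\theta}\Big(m+e^\theta\big(12+33hm/N\big)\Big).$$
Take $\theta=\frac12\ln m$. Since $hm/N\le\ln m\le\sqrt m$, the expression in the outer parentheses is at most $46m$. The bias is thus at most $92hL/N$, which proves the theorem.

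**Step 6) The case in Remark 4.** If all kernels are doubly stochastic, then $\|\bar P\|_2\le1$, and Lemma 3(b) gives $\sum_z\sigma^2(z)\le2S/H$. By Lemma 3(a),
$$\mathbb E\|\bar U-U\|_2^2\le\frac{H^2\kappa^2}N\sum_zv(z)\le\frac SN\min\{h^2,2h\}.\qquad∎$$

### C.2 The Hard Instance

Assume (1). Fix an integer $k\ge1$ with $16k^{4k}\le S$ and a number $q\in(0,1]$. Put
$$\lambda=\frac\kappa4,\qquad h_0=\frac{\gamma^2\lambda}{1-\gamma^2}\in\Big[\frac h{24},\frac h8\Big],\qquad b=\prod_{j=0}^{k-1}\Big(1-\frac j{k^2}\Big)\ge\frac12 .$$

**Agents.** Each agent has a label $x$. With probability $1-q$, the label is 0. Otherwise the agent is *active*, and its label is uniform on $\{1,\dots,k^2\}$.

**Words.** Let $\mathcal W$ be the set of words of length at most $k$ over $\{1,\dots,k^2\}$. Then $|\mathcal W|\le2k^{2k}\le\sqrt S/2$. Define kernels $\Gamma_x$ on $\mathcal W$ as follows. Let $\Gamma_0=I$. For $x\ge1$, a word $w$ of length less than $k$ becomes $wx$ with probability $\lambda$ and otherwise stays unchanged. Words of length $k$ are absorbing.

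**States.** Each word $w$ has one main state and $d_w$ copies. There is also an absorbing state $\star$. Nonempty words have $d_w=\lfloor\sqrt S\rfloor-1\ge\sqrt S/2$. All remaining states are copies of the empty word, which we call *entry states*. There are at least $S-|\mathcal W|\lfloor\sqrt S\rfloor\ge S/2$ of them.

**Kernels and reward.** An agent with label $x$ has the following kernel $Q_x$. From the main state of $w$, it draws $w'\sim\Gamma_x(w,\cdot)$ and moves to a uniform copy of $w'$. From a copy, it moves to the main state of the same word. The reward is 1 on all states of words with $k$ distinct letters, and 0 elsewhere.

**Lemma 5.** *(a) This is an instance, and $\mathbb E\|\bar P-P\|_2^2\le\Delta^2/N$.*

*(b) At every entry state $s$, we have $U(s)=b\,(1+1/(h_0q))^{-k}$.*

*(c) If $2k\le h_0$ and $q=2k/h_0$, then at every entry state $s$,*
$$U(s)-\mathbb E\bar U(s)\ge g:=\frac1{16}\min\Big\{1,\frac{(k-1)h_0}{2N}\Big\}.$$

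*Proof.* **Step 1) Check the mismatch.** Corresponding rows of the $Q_x$ are within total variation $\lambda\le\kappa$.

Write $\Gamma_x=I+\lambda(J_x-J_0)$. Here $J_0$ is the diagonal projection onto words shorter than $k$. For $x\ge1$, the matrix $J_x$ has ones exactly at the entries $(w,wx)$. For $x,x'\ge1$, we have $J_xJ_{x'}^\top=\mathbf 1\{x=x'\}J_0$. Hence $\|\sum_{x\ge0}\theta_xJ_x\|_2\le\sqrt2\|\theta\|_2$ for every vector $\theta$.

The matrix that sends a word to a uniform copy has orthogonal rows of norm at most $\sqrt2S^{-1/4}$. So whenever $\sum_x\theta_x=0$,
$$\Big\|\sum_x\theta_xQ_x\Big\|_2\le2\lambda S^{-1/4}\|\theta\|_2\le\frac\Delta2\|\theta\|_2 .\tag{4}$$
Taking $\theta$ to be a difference of two coordinate vectors verifies Assumption 1. Taking $\theta$ to be the empirical label frequencies minus their means, so that $\mathbb E\|\theta\|_2^2\le1/N$, completes (a).

**Step 2) Compute the values.** Consider any mixture of the $Q_x$ that gives total weight $\rho>0$ to active labels. The appended letters are i.i.d. and independent of the waiting times. Counted in steps of the word chain, the waiting times are independent geometric variables with parameter $\lambda\rho$.

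If they sum to $\tau$, a trajectory from an entry state reaches a word of length $k$ at time $2\tau$. Its normalized value is therefore
$$\mathbb E[\gamma^{2\tau}]\Pr(\text{distinct letters})=\Big(1+\frac1{h_0\rho}\Big)^{-k}\Pr(\text{distinct letters}).$$
This proves (b).

**Step 3) Average over the labels.** Let $n\sim\mathrm{Bin}(N,q)$ be the number of active agents, and let $a=N/h_0$. Under $\bar P$, each letter is the label of a uniformly chosen active agent. The letters are distinct exactly when the chosen agents are distinct and have distinct labels. Thus $\bar U(s)=0$ if $n<k$, and otherwise
$$\mathbb E[\bar U(s)\mid n]=b\Big(1+\frac an\Big)^{-k}\prod_{j=0}^{k-1}\Big(1-\frac jn\Big).$$
By the AM–GM inequality, the product is at most $(1-\frac{k-1}{2n})^k\le(1+\frac{k-1}{2n})^{-k}$.

Define $F_u(y)=(y/(y+u))^k$, $a'=a+\min\{a,(k-1)/2\}$ and $\mu=\mathbb En=2ka$. We have shown that
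$$\mathbb E\bar U(s)\le b\,\mathbb EF_{a'}(n),\qquad U(s)=bF_a(\mu).$$

**Step 4) Average over $n$.** The function $F_{a'}$ is convex on $[0,(k-1)a'/2]$ and concave afterwards. Since $\mu\ge(k-1)a'$, the point $\mu$ lies in the concave part. The tangent at $\mu$ takes the value $F_{a'}(\mu)(1-ka'/(\mu+a'))\ge0$ at $y=0$.

This tangent dominates $F_{a'}$ on the concave part and at both ends of the convex part, hence on all of $[0,\infty)$. It follows that $\mathbb EF_{a'}(n)\le F_{a'}(\mu)$.

For $a\le u\le2a$,
$$-\partial_uF_u(\mu)=\frac k\mu\Big(1+\frac u\mu\Big)^{-k-1}\ge\frac1{2a}\Big(1+\frac1k\Big)^{-k-1}\ge\frac1{8a}.$$
Therefore $U(s)-\mathbb E\bar U(s)\ge b(a'-a)/(8a)\ge g$. ∎

**Choice of $k$.** Suppose $h\ge96$ and $S\ge2^{12}$. Take the largest $k$ with $2k\le h_0$ and $16k^{4k}\le S$, and set $q=2k/h_0$. Then $k\ge2$. By maximality, either $2(k+1)>h_0$ or $16(k+1)^{4(k+1)}>S$. Hence $k-1\ge c\min\{h,L\}$, and
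$$g\ge c\min\{1,\varepsilon_{\rm bias}\}.\tag{5}$$

### C.3 Proof of Theorem 2

Step 1 of Appendix C.6 proves the lower bound $c\min\{1,\varepsilon_{\rm var}\}$ for all estimators. If $h<96$ or $S<2^{12}$, then $\varepsilon_{\rm bias}\le96\varepsilon_{\rm var}^2$, so that bound suffices. Otherwise, take the instance in (5).

Suppose an average-only estimator $\hat V$ has error at most $\epsilon$ on every instance. For any kernel $Q$, the point mass at $Q$ is an instance with $\bar P=P=Q$. On input $Q$, the estimator is therefore within $\epsilon$ of $V_Q$, in the norm that defines $\mathrm{err}$.

Integrate over the law of $\bar P$ in the hard instance. There, $\hat V$ is within $\epsilon$ of $\bar V$, and by assumption it is within $\epsilon$ of $V$. At least half the states are entry states, so
$$2\epsilon\ge\mathrm{err}(\bar V)\ge g/\sqrt2 .$$
Now apply (5). ∎

### C.4 Proof of Theorem 3

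Start from the instance in (5). Put $\delta=g/(4H)$ and $\eta=\delta/K^2$.

**Step 1) Equalize the stationary distributions.** Restrict $Q_x$ to $\mathcal S_0=\mathcal S\setminus\{\star\}$. Let $p$ be the probability vector on $\mathcal S_0$ that is proportional to $\delta^{-|w|}$ at the main state of $w$, and to $\delta^{-|w|}/d_w$ at each copy of $w$.

A word receives mass only from itself and from its parent. Hence $pQ_x\le(1+\delta)p$, and so $(1-\delta)pQ_x<p$. With the states ordered as $(\mathcal S_0,\star)$, define
$$Q_x'=\begin{pmatrix}(1-\delta)Q_x&\delta\mathbf 1\\ \eta\,(p-(1-\delta)pQ_x)&1-\eta\delta\end{pmatrix}.$$
This is a kernel whose last row and last column are positive, so it is irreducible and aperiodic. Direct multiplication shows that $\pi=(\eta p,1)/(1+\eta)$ is stationary for every $x$.

If $\sum_x\theta_x=0$, the last column of $\sum_x\theta_xQ'_x$ vanishes, and its other columns equal
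$$(1-\delta)\begin{pmatrix}I\\-\eta p\end{pmatrix}\sum_x\theta_xQ_x .$$
Since $(1-\delta)\sqrt{1+\eta^2}\le1$, inequality (4) still holds. Corresponding rows remain within total variation $\lambda$, and the rows at $\star$ are within $\eta\lambda$. So the $Q'_x$ define an instance with properties 1 and 2.

Each row has moved by at most $\delta$ in total variation. By Lemma 3(a), normalized values have moved by at most $g/4$. From now on, all symbols refer to the new instance. At every entry state $s$,
$$V(s)-\mathbb E\bar V(s)\ge gH/2.\tag{6}$$

**Step 2) Derive the mean recursion.** Condition on the kernels, and let $m_t$ be the conditional mean of $V^{(t)}$. Each update is affine in the iterate and uses a fresh sample. With $D=\mathrm{diag}(\pi)$, we therefore have $m_{t+1}=\Phi(m_t)$, where
$$\Phi(v)=(1-\beta)v+\frac\beta N\sum_i\Phi_i^K(v),\qquad \Phi_i(v)=v+\alpha D(r+\gamma\hat P_iv-v).$$
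The linear part $A_i$ of $\Phi_i$ is entrywise nonnegative and satisfies $A_i\mathbf 1=\mathbf 1-\alpha D\mathbf 1/H$. Thus $\Phi_i$ and $\Phi$ are monotone contractions in $\|\cdot\|_\infty$. Moreover, $A_i^K\mathbf 1\le A_i\mathbf 1$.

**Step 3) Find an invariant interval.** We have $\Phi_i(\bar V)-\bar V=\alpha\gamma D(\hat P_i-\bar P)\bar V$. Each entry is at most $\eta H$ in absolute value, because $\pi\le\eta$ on $\mathcal S_0$ and the rows at $\star$ are within $\eta$. Hence $\|\Phi_i^j(\bar V)-\bar V\|_\infty\le j\eta H$. Next,
$$\Phi_i^K(\bar V)-\bar V=\alpha D\sum_{j=0}^{K-1}\Big[\gamma(\hat P_i-\bar P)\bar V-(I-\gamma\hat P_i)\big(\Phi_i^j(\bar V)-\bar V\big)\Big].$$
The first term vanishes when averaged over $i$, so
$$\Big|\frac1N\sum_i\Phi_i^K(\bar V)-\bar V\Big|\le\alpha K^2\eta H\,D\mathbf 1 .$$

Let $u=K^2\eta H^2=gH/4$. By Step 2, $uA_i^K\mathbf 1\le u\mathbf 1-\alpha K^2\eta H\,D\mathbf 1$. Therefore
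$$\Phi(\bar V+u\mathbf 1)\le\bar V+u\mathbf 1,\qquad \Phi(\bar V-u\mathbf 1)\ge\bar V-u\mathbf 1 .$$

**Step 4) Conclude.** Since $m_0=0\le\bar V+u\mathbf 1$, monotonicity gives $m_t\le\bar V+u\mathbf 1$ for all $t$. By (6), $V(s)-\mathbb EV^{(t)}(s)\ge gH/4$ on at least half the states. Jensen's inequality and (5) give property 3.

From any initial vector, $m_t$ converges to the fixed point of $\Phi$, which lies within $u$ of $\bar V$ by Step 3. There are finitely many possible tuples of kernels, so the limit commutes with the expectation. This gives the final claim. ∎

### C.5 Proof of Theorem 4

Let $X_j$ be the kernel in position $j$, and let $y_j$ be its proposal. In the finite queue, set $y_{N+1}=y_1$. Step 4 of Algorithm 1 is then the rule
$$X'_j=\begin{cases}X_{j+1}&\text{if }y_{j+1}\ne y_1,\\ X_{\max\{i\le j\,:\,y_i=y_1\}}&\text{if }y_{j+1}=y_1.\end{cases}\tag{7}$$

**Step 1) An infinite queue is exact.** Extend the $N$ agents to an infinite i.i.d. sequence, and apply (7) at every $j\ge1$. We show by induction that this queue is i.i.d. with law $\nu$, given the procedure's randomness and all past seeds and answers.

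Condition on this past, which determines the query $s$, and on the new seed $\omega$. The proposals $y_j$ are then i.i.d. Given all of them, the $X_j$ are independent with laws $\nu_{y_j}$, where $\nu_y$ is $\nu$ conditioned on proposing $y$.

The rearrangement (7) depends only on the proposals. It uses each agent at most once, and it places an agent with proposal $y_{j+1}$ in position $j$. Given the proposals, the $X'_j$ are thus independent with laws $\nu_{y_{j+1}}$.

The sequence $(y_2,y_3,\dots)$ is i.i.d. and independent of $y_1$. Averaging over it shows that the $X'_j$ are i.i.d. with law $\nu$, given $y_1$. This completes the induction. By Lemma 4, the answer $y_1$ has law $\mathbb EX_1(s,\cdot)=P(s,\cdot)$ given the past.

**Step 2) Couple the two queues.** Run the finite and infinite queues with the same seeds and the same randomness for the procedure. Keep a counter $\ell$, initially $N$, such that the queues agree in their first $\ell$ positions. While $\ell\ge1$, they give the same answer and so receive the same next query.

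By (7), the new queues agree in positions $1,\dots,\ell-1$. They also agree in position $\ell$ if $y_{\ell+1}=y_1$ in both queues. Decrease $\ell$ by one when this last condition fails.

Given the entire past, including both queues, the seed is fresh. By Lemma 4, the condition fails in each queue with probability at most $2\kappa$. So $\ell$ decreases with conditional probability at most $4\kappa$.

**Step 3) Conclude.** The transcripts can differ only if $\ell$ decreases $N$ times within $T$ queries. A union bound over the sets of $N$ queries bounds this probability by
$$\binom TN(4\kappa)^N\le\Big(\frac{4e\kappa T}N\Big)^N .\qquad∎$$

### C.6 Proof of Theorem 5

**Step 1) Lower bound.** Use Lemma 5 with $k=1$ and the two values
$$q_0=\frac1{4(1+h_0)},\qquad q_1=(1+\delta)q_0,\qquad\text{where }\delta=\min\Big\{1,\sqrt{\frac{1+h_0}N}\Big\}.$$
The two instances have the same reward and the same kernels $Q_0,Q_1$, so an estimator observes only $N$ Bernoulli labels. The KL divergence between the two laws of these labels is at most $N\delta^2q_0/(1-q_0)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

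By Lemma 5(b), the normalized values at each entry state differ by
$$\frac{h_0q_0\delta}{(1+h_0q_0)(1+h_0q_1)}\ge\frac{h_0\delta}{8(1+h_0)}\ge c\min\{1,\varepsilon_{\rm var}\}.$$
The last inequality follows by treating $h_0\le1$ and $h_0>1$ separately.

The test that selects the value function nearer to $\hat V$ errs with probability at least $1/4$ on one of the two instances. When it errs, $\hat V$ is off by at least half the distance between the two value functions. At least half the states are entry states, so the lower bound follows.

**Step 2) Upper bound.** If $h\le1$, then $\varepsilon_{\rm bias}\le\varepsilon_{\rm var}$, and $\bar V$ suffices by Theorem 1. If $h>1$ and $N<48h$, the zero estimator suffices. Otherwise, put
$$R=\lfloor N/(48h)\rfloor\ge N/(96h),\qquad T=\lfloor2RH\rfloor\le N/(24\kappa).$$

Fix a state $s$. Draw independent lengths $\tau_1,\dots,\tau_R$ with $\Pr(\tau_j=t)=(1-\gamma)\gamma^t$ for $t\ge0$. If their sum exceeds $T$, output 0. Each length has mean at most $H$ and variance at most $H^2$, so Chebyshev's inequality bounds the probability of this event by $1/R$.

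Otherwise, use one run of Algorithm 1 to generate $R$ successive rollouts from $s$ with these lengths. Let $\hat V(s)/H$ be the average reward at their final states.

With exact samples from $P$, these rewards would be i.i.d. in $[0,1]$ with mean $U(s)$. The normalized squared error is at most 1, so Theorem 4 gives
$$\frac{\mathbb E(\hat V(s)-V(s))^2}{H^2}\le\frac1{4R}+\frac1R+2^{-N}\le\frac{121h}N .$$
Repeat this for every $s$, restarting from the original queue each time. Averaging the bound over $s$ gives $\mathrm{err}(\hat V)\le11\,\varepsilon_{\rm var}$. ∎
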